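# Sample Complexity of Data-Driven Output Feedback with Multiplicative Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of linear quadratic control for partially observed systems whose multiplicative noise has unknown covariance. Under state feedback, the controller designed from $N$ samples is known to be suboptimal by $O(1/N)$. We show that no method has this guarantee under output feedback. For $n_w$ Gaussian noise sources and effective horizon $H$, coming within a factor $1+\epsilon$ of the best linear controller with probability $1-\beta$ takes $\Theta(H^2(n_w+\log(1/\beta))/\epsilon^2)$ samples. Against the best nonlinear controller, $n_w$ is replaced by $n_w^2$, up to a factor $\log^2H$. The empirical controller attains both bounds. The slow rate is caused by the points where the optimal cost is not differentiable, and the rate $1/N$ survives for almost every covariance. The analysis rests on a robustness margin for optimal controllers that makes no use of their form.

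## I. INTRODUCTION

A recurring finding in learning control is that a controller designed for an estimated model loses only the square of the estimation error. Mania et al. [4] proved this for the Linear Quadratic Regulator (LQR) and for its partially observed version with additive noise. Statistical limits for the latter are studied in [5].

Coppens and Patrinos [1] established the same behaviour for multiplicative noise. They estimate the noise covariance from $N$ samples, perturb the stochastic Riccati equation, and obtain a suboptimality of $O(1/N)$. Distributionally robust versions are given in [2], [3]. These results assume that the full state is measured, and [1] leaves partially observed systems open.

That case is different in kind. The input now affects the quality of later measurements, which is the dual effect of [10]. Linear compensators are designed through coupled Riccati equations [6], [7], which have also been used with data [8]. Nonlinear controllers can do strictly better, as Ding et al. [9] showed for a scalar system, and the form of the optimal controller is not known. We are not aware of an earlier sample complexity bound for either class of controllers.

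Our main result gives upper and lower bounds for both classes. They match up to a constant for linear controllers and up to a logarithmic factor for nonlinear ones. The dependence on the accuracy is $1/\epsilon^2$, although partial observation and multiplicative noise each allow $1/\epsilon$ on their own. In place of Riccati perturbation we use the fact that an optimal controller never gains by restarting. This forces the second moment of the state to decay and limits the growth of its fourth moment, which together control the effect of a change in the noise law.

Several ingredients have precedents. Non-unique minimizers are a known cause of slow rates in statistical learning [11], [12]. Deducing decay from a bound on the cost-to-go is standard in receding horizon control [13]. Lemma 10 is an instance of the sliding paraboloid method [14]. The net and testing arguments are the usual ones [15].

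Section II formulates the problem and Section III states the results. Section IV collects auxiliary facts. Section V proves the robustness margin, and Section VI derives the suboptimality bounds from it. Section VII proves the lower bound. Section VIII shows that the synthesis problem is NP-hard, and Section IX concludes.

### A. Notation

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\succeq$ for the semidefinite order. The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. For a random vector, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$.

The numbers $c_0,c_1,\dots$ are positive absolute constants. Unless stated otherwise, so are the constants implied by $\lesssim$, by $O(\cdot)$, and by the words "sufficiently small" and "sufficiently large". In particular they do not depend on the system or its dimensions.

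## II. PROBLEM STATEMENT

### A. Output feedback for systems with multiplicative noise

We add an output equation to the dynamics of [1]:

$$x_{k+1}=A(w_k)x_k+B(w_k)u_k,\qquad y_k=Cx_k. \tag{1}$$

Here $A(w)=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i$ and $B(w)=B_0+\sum_{i=1}^{n_w}w^{(i)}B_i$. The $w_k$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\Sigma\succ0$ is the only unknown. The initial state is independent of the noise and has a known, possibly degenerate, Gaussian law with $\mathbb E\|x_0\|^2>0$. It may in particular be a given vector. A noisy sensor $C(w_k)x_k$, read one step later, is modelled by appending its value to the state.

A *controller* $\pi$ is a sequence of Borel maps $u_k=\pi_k(y_0,\dots,y_k)$. Its cost is

$$J_\pi(\Sigma)=\sum_{k=0}^\infty\mathbb E\,\ell_k,\qquad \ell_k=x_k^\top Qx_k+u_k^\top Ru_k, \tag{2}$$

with $Q,R\succ0$. After a change of state coordinates, $Q=I$.

Let $\Pi_{\rm all}$ be the set of all controllers, and let $\Pi_{\rm lin}$ contain those for which every $\pi_k$ is linear. Throughout, $\Pi$ is one of these two classes and $J^\star(\Sigma)=\inf_{\pi\in\Pi}J_\pi(\Sigma)$.

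The cost of a linear controller depends on $x_0$ only through $X=\mathbb E[x_0x_0^\top]$, so we may write it as $J_\pi(\Sigma;X)$. The *effective horizon* is

$$H(\Sigma)=\sup_{X\succeq0,\ \operatorname{tr}X=1}\ \inf_{\pi\in\Pi_{\rm lin}}J_\pi(\Sigma;X)\ \ge 1. \tag{3}$$

It is finite whenever some linear time-invariant compensator makes (1) mean square stable. For $C=I$ it equals $\|P^\star\|$, where $P^\star$ solves the Riccati equation of [1]. The quantities that depend on the class $\Pi$ are listed in Table I.

**Table I.** Constants of the two controller classes

| Class $\Pi$ | Information $\mathcal G_k$ | Norm $\lVert\cdot\rVert_\circ$ | Sensitivity $\kappa(\Sigma)$ | Dimension $m$ |
|---|---|---|---|---|
| $\Pi_{\rm lin}$ | trivial $\sigma$-algebra | spectral | $H$ | $n_w$ |
| $\Pi_{\rm all}$ | $\sigma(y_0,\dots,y_k)$ | Frobenius | $H\log(eH)$ | $n_w^2$ |

### B. The empirical controller

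We do not assume that the infimum $J^\star$ is attained. Since an approximate minimizer can behave badly on rare events, we require one property that exact minimizers always have.

**Definition 1.** A controller $\pi\in\Pi$ is *regular for $\Sigma$* if $J_\pi(\Sigma)<\infty$ and, almost surely for every $k$,

$$\mathbb E\Big[\sum_{j\ge k}\ell_j\,\Big|\,\mathcal G_k\Big]\le 2H(\Sigma)\,\mathbb E\big[\|x_k\|^2\,\big|\,\mathcal G_k\big]. \tag{4}$$

**Proposition 2** (Regular controllers). *Let $H(\Sigma)<\infty$. For every $\pi\in\Pi$ there is a regular controller in $\Pi$ whose cost is no larger. Every optimal controller is regular.*

The proof is given in Section IV. Given an estimate $\hat\Sigma\succ0$ computed from $N$ samples of $w$, an *empirical controller* is any $\hat\pi\in\Pi$ that is regular for $\hat\Sigma$ and satisfies

$$J_{\hat\pi}(\hat\Sigma)\le(1+1/N)\,J^\star(\hat\Sigma).$$

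This includes every controller that is optimal for $\hat\Sigma$. As in [1], we measure the estimation error in relative terms:

$$\alpha=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_\circ .$$

We write $\alpha_F$ for the same error in the Frobenius norm. Covariances near $\Sigma$ are parametrized by

$$\Sigma_D=\Sigma^{1/2}(I+D)^{-1}\Sigma^{1/2},\qquad D\in\mathbb S^{n_w},\quad \|D\|<1,$$

so that $\Sigma_D^{-1}$ is affine in $D$.

## III. MAIN RESULT

The first theorem takes the place of Riccati perturbation analysis, and the second applies it to the empirical controller. The third shows that the resulting rate cannot be improved. We assume $H(\Sigma)<\infty$ and abbreviate $\kappa=\kappa(\Sigma)$.

**Theorem 3** (Cost Perturbation). *Let $\pi\in\Pi$ be regular for $\Sigma$, and let $\tau=\kappa\|D\|_\circ$ be sufficiently small. Then*

*(i)* $|J_\pi(\Sigma_D)-J_\pi(\Sigma)|\lesssim\tau J_\pi(\Sigma)$;

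*(ii)* $|J_\pi(\Sigma_D)+J_\pi(\Sigma_{-D})-2J_\pi(\Sigma)|\lesssim\tau^2J_\pi(\Sigma)$;

*(iii)* $H(\Sigma_D)\le2H(\Sigma)$, $\ \kappa(\Sigma_D)\le4\kappa$, *and* $|J^\star(\Sigma_D)-J^\star(\Sigma)|\lesssim\tau J^\star(\Sigma)$.

*Proof.* The proof is given in Section V. ∎

**Theorem 4** (Suboptimality). *If $\kappa\alpha$ is sufficiently small, then an empirical controller exists, and each one satisfies*

$$J_{\hat\pi}(\Sigma)-J^\star(\Sigma)\lesssim(\kappa\alpha+1/N)\,J^\star(\Sigma). \tag{5}$$

*Writing $\hat\Sigma=\Sigma_D$, we also have*

$$J_{\hat\pi}(\Sigma)-J^\star(\Sigma)\le 2J^\star(\Sigma_D)-J^\star(\Sigma)-J^\star(\Sigma_{2D})+O(\kappa^2\alpha^2+1/N)\,J^\star(\Sigma). \tag{6}$$

*Proof.* The proof is given in Section VI. ∎

A *method* is a measurable, possibly randomized, rule that maps $N$ samples of $w$ to a controller. It is *$(\epsilon,\beta)$-accurate at $\Sigma$* if, with probability at least $1-\beta$, this controller has cost at most $(1+\epsilon)J^\star(\Sigma)$.

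**Theorem 5** (Lower Bound). *Let $n_w\ge7$ and $\beta\le1/64$. Let $\bar H$ be sufficiently large and $\epsilon$ sufficiently small. There is a system (1) with $O(n_w)$ states and inputs, $Q=I$, $R=I$ and a given $x_0$, together with a finite set of covariances satisfying $H(\Sigma)\le\bar H$, such that every method that is $(\epsilon,\beta)$-accurate on this set uses*

$$N\gtrsim\bar H^2\,\frac{m+\log(1/\beta)}{\epsilon^2}$$

*samples. For $\Pi=\Pi_{\rm lin}$, this holds even if the method may return any controller in $\Pi_{\rm all}$ and only has to compete with static gains $u_k=Ky_k$.*

*Proof.* The proof is given in Section VII. ∎

The lower bound therefore also covers adaptive controllers that continue to learn in closed loop. Combining the two bounds gives the sample complexity.

**Corollary 6** (Sample complexity). *In the parameter range of Theorem 5, let $N^\star_\Pi$ be the least $N$ such that every system admits a method that is $(\epsilon,\beta)$-accurate at all $\Sigma$ with $H(\Sigma)\le\bar H$. Then*

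$$N^\star_{\rm lin}=\Theta\Big(\bar H^2\,\frac{n_w+\log(1/\beta)}{\epsilon^2}\Big),$$

$$\bar H^2\,\frac{n_w^2+\log(1/\beta)}{\epsilon^2}\ \lesssim\ N^\star_{\rm all}\ \lesssim\ \bar H^2\log^2(\bar H)\,\frac{n_w^2+\log(1/\beta)}{\epsilon^2}.$$

*The upper bounds are attained by the empirical controller for the sample covariance.*

*Proof.* The lower bounds are Theorem 5. By Lemma 9 below, $\alpha\lesssim\sqrt{(m+\log(1/\beta))/N}$ with probability at least $1-\beta$. Substituting this into (5) gives the upper bounds. ∎

The first formula also holds for any benchmark between the static gains and $\Pi_{\rm lin}$, such as the time-invariant compensators of [6], [7]. For $\Pi_{\rm lin}$, Theorems 3 and 4 hold for all zero-mean square integrable noise, because the cost depends only on $\Sigma$.

The next theorem locates the covariances responsible for the slow rate and shows that they are rare.

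**Theorem 7** (Local Rates).

*(i) If $J^\star$ is differentiable at $\Sigma$, then the relative suboptimality of the empirical controller is $o(\alpha)+O(1/N)$ as $\alpha\to0$. If it is not, then there are $a>0$ and $D\in\mathbb S^{n_w}$, depending on the system and on $\Sigma$, with the following property. For all but finitely many $N$, every method with values in $\Pi$ has suboptimality at least $a/\sqrt N$, with probability at least $1/4$, at one of the two covariances $\Sigma_{\pm D/\sqrt N}$.*

*(ii) Let $\bar\kappa=\kappa(\bar\Sigma)<\infty$ and $\gamma\in(0,1)$. For all $D$ in the ball $\|D\|_F\le c_0/\bar\kappa$, except for a subset of relative volume at most $\gamma$, the covariance $\Sigma=\bar\Sigma_D$ satisfies*

$$J_{\hat\pi}(\Sigma)-J^\star(\Sigma)\lesssim\big(\gamma^{-1}n_w^2\,\bar\kappa^2\alpha_F^2+1/N\big)J^\star(\Sigma)$$

*whenever $\bar\kappa\alpha_F$ is sufficiently small.*

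*Proof.* The proof is given in Section VI. ∎

By (ii) and Lemma 9, the rate $1/N$ of [1] holds at almost every covariance with $H(\Sigma)<\infty$, even against the best nonlinear controller. Its constant is not uniform in $\Sigma$.

These statements concern samples, not computation. Computation is hard even when $\Sigma$ is known.

**Theorem 8** (Hardness). *For systems (1) with $\Sigma=I$, matrix entries in $\{0,1,\pm8\}$ and $x_0$ the first unit vector, it is NP-hard to distinguish between the following cases:*

*(a) some static gain brings every initial state to zero in three steps;*

*(b) every controller in $\Pi_{\rm all}$ gives $\mathbb E\|x_{2k}\|^2\ge4^k$ for all $k$.*

*Proof.* The proof is given in Section VIII. ∎

Without multiplicative noise, stabilization by static output feedback is NP-hard [16], but dynamic compensators remove the difficulty. Here they do not. Unless P = NP, no polynomial-time algorithm, based on the coupled Riccati equations or otherwise, finds a stabilizing compensator whenever one exists.

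## IV. PRELIMINARY RESULTS

This section proves Proposition 2 and records one fact from statistics and one from convex analysis.

### A. Restarting a controller

*Proof of Proposition 2.* Write $H=H(\Sigma)$ and take $X\succeq0$ of unit trace. Apply (3) to $X+\eta I$ with $\eta>0$ small. This gives a linear controller whose cost is $X'\mapsto\operatorname{tr}(PX')$ for a finite matrix $P$ with $\operatorname{tr}(PX)<2H$. By compactness, a finite list of such controllers serves all $X$.

To *restart at time $k$* means to discard $y_0,\dots,y_{k-1}$ and run the first controller of the list with $\operatorname{tr}(PX_k)\le2H\operatorname{tr}X_k$, where $X_k=\mathbb E[x_kx_k^\top\mid\mathcal G_k]$. The future noise is independent of $x_k$ and $\mathcal G_k$, so (4) holds at time $k$ after a restart. Restarting on an event in $\mathcal G_k$ keeps a controller in $\Pi$.

Since $J^\star(\Sigma)<\infty$, we may assume that $\pi$ has finite cost. Put $\pi^{(-1)}=\pi$. Obtain $\pi^{(k)}$ from $\pi^{(k-1)}$ by restarting at time $k$ on the event where (4) fails at time $k$. This leaves $u_0,\dots,u_{k-1}$ unchanged and does not increase the conditional cost-to-go at any time up to $k$. Hence $\pi^{(k)}$ satisfies (4) at all those times and costs no more than $\pi$.

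The controller that uses the input of $\pi^{(k)}$ at time $k$ agrees with $\pi^{(k)}$ up to time $k$. By monotone convergence it is regular and costs no more than $\pi$. Finally, a restart on an event of positive probability where (4) fails strictly lowers the cost. An optimal controller is therefore regular. ∎

### B. Concentration of the sample covariance

**Lemma 9.** *Let $\hat\Sigma=\frac1N\sum_{i=1}^Nw_iw_i^\top$, and let $N/(m+\log(1/\beta))$ be sufficiently large. Then $\alpha\lesssim\sqrt{(m+\log(1/\beta))/N}$ with probability at least $1-\beta$.*

*Proof.* We may take $\Sigma=I$. For $\|D\|_F\le1$ and $|t|\le1/4$, diagonalizing $D$ gives $\mathbb E\exp(t(w^\top Dw-\operatorname{tr}D))\le e^{2t^2}$. Hence

$$\mathbb P[\langle D,\hat\Sigma-I\rangle>s]\le e^{-Ns^2/8},\qquad 0\le s\le1.$$

Each of the two norms is at most twice a maximum of $\langle D,\cdot\rangle$ over $e^{O(m)}$ such matrices. For the Frobenius norm, use a $\frac12$-net of its unit sphere. For the spectral norm, use $\pm vv^\top$ with $v$ in a $\frac14$-net of the unit sphere of $\mathbb R^{n_w}$. A union bound completes the proof. ∎

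### C. Second-order behaviour of convex functions

**Lemma 10.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $M>0$. Call $z$ a contact point if there is a vector $G_z$ with*

$$0\le f(z+e)-f(z)-\langle G_z,e\rangle\le\tfrac M2\|e\|^2\quad\text{for all }e. \tag{7}$$

*In a ball of radius $r>\Lambda/M$, the contact points have relative volume at least $1-d\Lambda/(Mr)$.*

*Proof.* Given $a\in\mathbb R^d$, let $z$ maximize $f-\frac M2\|\cdot-a\|^2$. The upper bound in (7) then holds with $G_z=M(z-a)$. It forces every subgradient at $z$ to equal $G_z$. So $z$ is a contact point, $\|z-a\|\le\Lambda/M$, and $a=z-G_z/M$.

Now let $z,z'$ be contact points and put $\Delta=G_{z'}-G_z$. Evaluating the lower bound at $z$ and the upper bound at $z'$ in the point $z'-\Delta/M$ gives

$$f(z')-f(z)-\langle G_z,z'-z\rangle\ge\|\Delta\|^2/(2M).$$

Adding the same inequality with $z$ and $z'$ exchanged gives $\langle\Delta,z'-z\rangle\ge\|\Delta\|^2/M$. Hence $z\mapsto z-G_z/M$ is 1-Lipschitz on the closed set of contact points, and it does not increase volume.

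The image of the contact points in the ball covers the concentric ball of radius $r-\Lambda/M$. Their relative volume is thus at least $(1-\Lambda/(Mr))^d\ge1-d\Lambda/(Mr)$. ∎

## V. COST PERTURBATION

We show that the cost of a regular controller extends to a bounded holomorphic function of the perturbation. Theorem 3 then follows from Cauchy's estimates, at the end of the section.

Replacing $w$ by $\Sigma^{-1/2}w$ preserves the form of (1), so we take $\Sigma=I$. Fix a regular $\pi\in\Pi$ and write $H=H(I)$, $J=J_\pi(I)$ and $\bar\ell_k=\mathbb E\ell_k$.

**Lemma 11.** $\sum_k\bar\ell_k\,e^{k/(4H)}\le2J$.

*Proof.* Let $S_k=\sum_{j\ge k}\bar\ell_j$. Taking expectations in (4) gives $S_k\le2H\bar\ell_k$. Hence $S_{k+1}\le(1-\frac1{2H})S_k$, and $S_k\le e^{-k/(2H)}J$. With $b=e^{1/(4H)}$, summation by parts gives

$$\sum_k\bar\ell_kb^k=J+\sum_{k\ge1}(b^k-b^{k-1})S_k\le J+J(1-b^{-1})\sum_{k\ge1}b^{-k}\le2J.\qquad∎$$

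For linear controllers this decay is all we need.

**Lemma 12.** *Let $\Pi=\Pi_{\rm lin}$. The function $z\mapsto J_\pi((I+zD)^{-1})$ extends holomorphically to the disc $|z|\,\|D\|<1/(8H)$, where its modulus is at most $2J$.*

*Proof.* The pair $(x_k,u_k)$ is linear in $x_0$ and affine in each of $w_0,\dots,w_{k-1}$. It is thus a linear function of $x_0\otimes(1,w_0)\otimes\dots\otimes(1,w_{k-1})$. Under a covariance $\Sigma'$, the expected stage cost is therefore $\operatorname{tr}(G_k\operatorname{diag}(1,\Sigma')^{\otimes k})$, where $G_k\succeq0$ does not depend on $\Sigma'$ and $\operatorname{tr}G_k=\bar\ell_k$.

On the disc, $\|(I+zD)^{-1}\|\le(1-\frac1{8H})^{-1}\le e^{1/(4H)}$. The $k$th term is thus holomorphic with modulus at most $\bar\ell_ke^{k/(4H)}$, and Lemma 11 applies. ∎

The cost of a nonlinear controller is not a polynomial in $\Sigma$, so we use a change of measure. This needs a moment of order above two. The following bound is crude, but it depends on the system only through $H$.

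**Lemma 13.** *Let $\Pi=\Pi_{\rm all}$. Then $\|\ell_k\|_{L^2}\le(32H)^{k+1}J$.*

*Proof.* Every Gaussian vector $Z$, centred or not, satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Define the seminorm $\psi(x,u)=\|A(w)x+B(w)u\|_{L^2}$. Since $x_{k+1}$ is Gaussian given $(x_k,u_k)$,

$$\|x_0\|_{L^4}^2\le\sqrt3\,J,\qquad \|x_{k+1}\|_{L^4}\le3^{1/4}\|\psi(x_k,u_k)\|_{L^4}.$$

Put $\hat x_k=\mathbb E[x_k\mid\mathcal G_k]$, $e_k=x_k-\hat x_k$ and $\sigma_k=\mathbb E[\|x_k\|^2\mid\mathcal G_k]$. We bound the contributions of $\hat x_k$ and $e_k$ separately. Jensen's inequality and (4) give

$$\psi(\hat x_k,u_k)^2\le\mathbb E[\psi(x_k,u_k)^2\mid\mathcal G_k]=\mathbb E[\|x_{k+1}\|^2\mid\mathcal G_k]\le2H\sigma_k.$$

Since $Cx_k$ is $\mathcal G_k$-measurable, $e_k\in\ker C$. A linear controller started at $e\in\ker C$ applies $u_0=0$, so (3) gives $\psi(e,0)^2\le H\|e\|^2$. Therefore

$$\psi(x_k,u_k)\le\sqrt{2H\sigma_k}+\sqrt H\,\|e_k\|.$$

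Now $\|\sqrt{\sigma_k}\|_{L^4}\le\|x_k\|_{L^4}$ and $\|e_k\|_{L^4}\le2\|x_k\|_{L^4}$. It follows that

$$\|x_{k+1}\|_{L^4}^2\le\sqrt3\,(2+\sqrt2)^2H\,\|x_k\|_{L^4}^2\le32H\,\|x_k\|_{L^4}^2.$$

Finally, (4) implies $u_k^\top Ru_k\le(2H-1)\sigma_k$. Hence $\|\ell_k\|_{L^2}\le2H\|x_k\|_{L^4}^2\le2\sqrt3H(32H)^kJ$. ∎

Interpolating between Lemmas 11 and 13 shows that a moment of order slightly above two still decays.

**Lemma 14.** *Let $\Pi=\Pi_{\rm all}$ and $\theta=1/(16H\log(32H))$. The function $z\mapsto J_\pi((I+zD)^{-1})$ extends holomorphically to the disc $|z|\,\|D\|_F<\theta/4$, where its modulus is at most $3J$.*

*Proof.* Let $d_i$ be the eigenvalues of $D$, and define

$$L_z(w)=\prod_i(1+zd_i)^{1/2}\,e^{-zw^\top Dw/2},\qquad f_k(z)=\mathbb E\Big[\ell_k\prod_{j<k}L_z(w_j)\Big].$$

For real $z$, $L_z$ is the density of $\mathcal N(0,(I+zD)^{-1})$ relative to $\mathcal N(0,I)$. So $f_k(z)$ is the expected stage cost under that law.

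Let $\rho=2/\theta$, so that $\rho|zd_i|\le1/2$ on the disc. We use $\log|1+s|\le\operatorname{Re}s+|s|^2/2$ for complex $s$, and $\log(1+s)\ge s-s^2$ for real $|s|\le1/2$. These give

$$\|L_z\|_{L^\rho}=\prod_i|1+zd_i|^{1/2}(1+\rho d_i\operatorname{Re}z)^{-1/(2\rho)}\le e^{\rho|z|^2\|D\|_F^2}\le e^{1/(16H)}.$$

The exponent $\rho'$ conjugate to $\rho$ satisfies $1/\rho'=(1-\theta)+\theta/2$. By interpolation and Lemma 13,

$$\|\ell_k\|_{L^{\rho'}}\le\bar\ell_k^{\,1-\theta}\|\ell_k\|_{L^2}^\theta\le\bar\ell_k^{\,1-\theta}J^\theta e^{(k+1)/(16H)}.$$

Hölder's inequality, independence of the $w_j$, and $\theta\le1/(16H)$ now give

$$|f_k(z)|\le e^{1/16}\,\bar\ell_k^{\,1-\theta}J^\theta e^{k/(8H)}\le e^{1/16}\big(\bar\ell_ke^{k/(4H)}\big)^{1-\theta}\big(Je^{-k}\big)^\theta .$$

By the weighted arithmetic-geometric mean inequality and Lemma 11, these bounds sum to at most $2e^{1/16}J\le3J$. Each $f_k$ is a holomorphic factor times an absolutely convergent Laplace transform. Hence $\sum_kf_k$ is holomorphic. ∎

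*Proof of Theorem 3.* For either class, the disc in Lemma 12 or Lemma 14 contains $|z|<1/(256\tau)$. The $j$th Taylor coefficient of $z\mapsto J_\pi(\Sigma_{zD})$ thus has modulus at most $3J(256\tau)^j$. Summing over $j\ge1$ gives (i). Summing over even $j\ge2$ gives (ii).

For (iii), note that $H\|D\|\le\tau$. Apply Proposition 2 and (i) to the class $\Pi_{\rm lin}$ with $x_0\sim\mathcal N(0,X)$, for each $X$. This gives $H(\Sigma_D)\le2H$, and hence $\kappa(\Sigma_D)\le4\kappa$.

The same two results, applied to $\Pi$ and the given $x_0$, yield $J^\star(\Sigma_D)\le(1+O(\tau))J^\star(\Sigma)$. For the reverse inequality, write $\Sigma=(\Sigma_D)_{D'}$. The matrices $I+D'$ and $(I+D)^{-1}$ have the same eigenvalues, so $\|D'\|_\circ\le2\|D\|_\circ$. We can therefore exchange the roles of $\Sigma$ and $\Sigma_D$. ∎

## VI. SUBOPTIMALITY

This section proves Theorems 4 and 7. We first give the tool behind our lower bounds. It says that no controller, regular or not, can do much better on average over nearby covariances than the optimal cost at their centre.

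**Lemma 15.** *Let $H=H(\Sigma)$ and $H\delta^2\le1/4$. Take finitely many $D_i\in\mathbb S^{n_w}$ with $\|D_i\|_F\le\delta$, and probability weights $\lambda_i$ with $\sum_i\lambda_iD_i=0$. Then every $\pi\in\Pi$ satisfies*

$$J^\star(\Sigma)\le(1+2H\delta^2)\sum_i\lambda_iJ_\pi(\Sigma_{D_i}).$$

*Proof.* Take $\Sigma=I$. The weighted geometric mean of the densities of $\mathcal N(0,\Sigma_{D_i})$ relative to $\mathcal N(0,I)$ is the constant $\prod_i\det(I+D_i)^{\lambda_i/2}\ge e^{-\delta^2/2}$. Apply the arithmetic-geometric mean inequality to the densities of $(w_0,\dots,w_{k-1})$. With expectations taken under $\Sigma=I$, this gives

$$\sum_i\lambda_iJ_\pi(\Sigma_{D_i})\ge\tilde J_\pi:=\sum_ke^{-k\delta^2/2}\,\mathbb E\ell_k .$$

We may assume that $\tilde J_\pi$ is finite. After rescaling the signals, $\tilde J$ is the cost (2) of the system with $A(w)$ and $B(w)$ multiplied by $e^{-\delta^2/4}$. That system has effective horizon at most $H$. Let $\pi'\in\Pi$ be regular for it, with $\tilde J_{\pi'}\le\tilde J_\pi$ and expected discounted stage costs $\tilde\ell_k$.

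Lemma 11 gives $\sum_k\tilde\ell_ke^{k/(4H)}\le2\tilde J_{\pi'}$. By Jensen's inequality for the concave function $t\mapsto t^{2H\delta^2}$,

$$J^\star(\Sigma)\le J_{\pi'}(\Sigma)=\sum_k\tilde\ell_ke^{k\delta^2/2}\le2^{2H\delta^2}\tilde J_{\pi'}\le(1+2H\delta^2)\tilde J_\pi.\qquad∎$$

*Proof of Theorem 4.* We have $\hat\Sigma=\Sigma_D$ with $\|D\|_\circ\le2\alpha$, and $\Sigma=\hat\Sigma_E$ with $\|E\|_\circ=\alpha$. Theorem 3(iii) gives $\kappa(\hat\Sigma)\le4\kappa$ and $J^\star(\hat\Sigma)\le(1+O(\kappa\alpha))J^\star(\Sigma)$. An empirical controller therefore exists by Proposition 2.

Theorem 3(i), applied at $\hat\Sigma$, gives $J_{\hat\pi}(\Sigma)\le(1+O(\kappa\alpha))J_{\hat\pi}(\hat\Sigma)$. This proves (5).

Next, $\hat\Sigma_{-E}=\Sigma_{2D}$, since both have inverse $2\hat\Sigma^{-1}-\Sigma^{-1}$. Theorem 3(ii) at $\hat\Sigma$ gives

$$J_{\hat\pi}(\Sigma)\le2J_{\hat\pi}(\hat\Sigma)-J_{\hat\pi}(\Sigma_{2D})+O(\kappa^2\alpha^2)J^\star(\Sigma).$$

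Using $J_{\hat\pi}(\Sigma_{2D})\ge J^\star(\Sigma_{2D})$ and the near-optimality of $\hat\pi$ for $\hat\Sigma$, we obtain (6). ∎

*Proof of Theorem 7.* We begin with (ii). Normalize $\bar\Sigma=I$, and put $r=c_0/\bar\kappa$ and $F(D)=J^\star((I+D)^{-1})/J^\star(I)$. If $\Sigma'=(I+D)^{-1}$, then

$$(I+D\pm E)^{-1}=\Sigma'_{\pm E'},\qquad E'=(I+D)^{-1/2}E(I+D)^{-1/2}.$$

For $c_0$ small, Theorem 3 therefore applies between any two points of the ball $\|D\|_F\le3r$, with sensitivity at most $4\bar\kappa$. By part (iii), $F$ takes values in $[\frac12,2]$ on this ball and is $O(\bar\kappa)$-Lipschitz. Applying part (ii) to regular controllers that approach the optimum at $D$ gives

$$F(D+E)+F(D-E)-2F(D)\le2b\|E\|_F^2,\qquad b=O(\bar\kappa^2).$$

Hence $f(D)=b\|D\|_F^2-F(D)$ is convex on the ball, with Lipschitz constant $\Lambda=O(\bar\kappa)$. Extend it to a convex $\Lambda$-Lipschitz function on $\mathbb S^{n_w}$.

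Apply Lemma 10 with $d=\dim\mathbb S^{n_w}$ and $M=d\Lambda/(\gamma r)\lesssim n_w^2\bar\kappa^2/\gamma$. All but a fraction $\gamma$ of the ball of radius $r$ consists of contact points. Let $D$ be one, and write $\Sigma=(I+D)^{-1}$ and $\hat\Sigma=(I+D+E)^{-1}$. Then $\|E\|_F\lesssim\alpha_F$, so $\|E\|_F\le r$ when $\bar\kappa\alpha_F$ is sufficiently small. By (7),

$$2F(D+E)-F(D)-F(D+2E)\le f(D)+f(D+2E)-2f(D+E)\le2M\|E\|_F^2.$$

Together with (6), this proves (ii).

The first claim in (i) follows directly from (6). For the second, use the construction above with $\bar\Sigma=\Sigma$. If $J^\star$ is not differentiable at $\Sigma$, then $f$ has two distinct subgradients at $0$. So there are $D$ and $a'>0$ such that, for all small $t>0$,

$$J^\star(\Sigma_{tD})+J^\star(\Sigma_{-tD})\le2J^\star(\Sigma)-a't.$$

On the other hand, Lemma 15 shows that every $\pi\in\Pi$ satisfies

$$J_\pi(\Sigma_{tD})+J_\pi(\Sigma_{-tD})\ge2(1-2Ht^2\|D\|_F^2)J^\star(\Sigma).$$

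For small $t$, no controller thus has suboptimality below $a't/4$ at both covariances. Take $t=N^{-1/2}$. The Kullback–Leibler divergence between the two laws of the samples is $O(\|D\|_F^2)$. After scaling down $D$ and $a'$, Pinsker's inequality bounds their total variation distance by $1/2$. The two failure probabilities of any method then sum to at least $1/2$. ∎

## VII. LOWER BOUND

We construct a system that has a whole sphere of optimal inputs when $\Sigma=I$. A small correlation in the noise breaks the tie and changes the optimal cost to first order. Linear controllers can exploit a vector of correlations, and nonlinear controllers can exploit a matrix of them. Theorem 5 is proved at the end of the section.

Let $n=\lfloor(n_w-3)/4\rfloor$. The noise consists of scalars $g,\xi,\tilde\xi$ and vectors $\eta,\tilde\eta,\zeta,\tilde\zeta\in\mathbb R^n$; any remaining coordinates are unused. The input is a pair $(u,v)\in\mathbb R^n\times\mathbb R$. For $h\ge10$, define

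$$\varphi(t)=8+\Big(1+\frac1n\Big)(t-1)+(1+h)(2t+1)-\frac{4h^2}{1+h}\Big(1-\frac1t\Big),\qquad P=\min_{t\ge1}\varphi(t).$$

The minimizer satisfies $t_\star^2=4h^2/((1+h)(2h+3+1/n))\in[3/2,2]$. Hence $\nu=\sqrt{t_\star-1}$ lies in $[0.4,0.7]$. Also $2h\le P\le5h$, because $\varphi(t)\ge h(2t-3+4/t)$ and $\varphi(1)=11+3h$.

The state has four blocks that feed each other cyclically. With $+$ marking the next time step,

$$\begin{aligned}
&\text{block 1:}&& s'_+=s,\qquad a'_+=gs,\\
&\text{block 2:}&& s''_+=s',\qquad a''_+=a',\qquad r_+=a'\zeta/\sqrt n,\qquad \tilde r_+=s'\tilde\zeta/\sqrt n,\\
&\text{block 3:}&& p_+=s''(\xi+\tilde\xi)+u^\top\eta+(u+a''e_1)^\top\tilde\eta,\qquad q_+=(s''\eta+u\xi)/\sqrt n,\\
&\text{block 0:}&& s_+=\sqrt{h/P}\,(p+v).
\end{aligned}\tag{8}$$

Here $e_1$ is the first unit vector of $\mathbb R^n$. All states except $a'$, $a''$ and $p$ are measured. Initially $s=1$ and all other states are zero.

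The covariance $\Sigma^\Theta$ is the identity, except that one pair of noise components has inverse covariance $\begin{bmatrix}I&-\Theta\\-\Theta^\top&I\end{bmatrix}$. We use two families:

- for $\Pi_{\rm lin}$, the pair is $(\tilde\xi,\tilde\eta)$ and $\Theta\in\mathbb R^{1\times n}$;
- for $\Pi_{\rm all}$, the pair is $(\zeta,\tilde\zeta)$ and $\Theta\in\mathbb R^{n\times n}$.

A *round* follows the signal through blocks $0,1,2,3$ in four consecutive steps. Starting from $s=1$, it produces

$$r=\frac{g\zeta}{\sqrt n},\quad\tilde r=\frac{\tilde\zeta}{\sqrt n},\quad q=\frac{\eta+u\xi}{\sqrt n},\quad p=\xi+u^\top\eta+\chi,\quad\chi=\tilde\xi+(u+ge_1)^\top\tilde\eta.$$

A *rule* is a pair of Borel maps $u=u(r,\tilde r)$ and $v=v(r,\tilde r,q)$. Let $X$ be the cost incurred in the round, and let $Y$ include the terminal charge $Ps_+^2$:

$$X=3+2g^2+\|r\|^2+\|\tilde r\|^2+\|u\|^2+p^2+\|q\|^2+v^2,\qquad Y=X+h(p+v)^2.$$

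The next lemma is proved in the Appendix.

**Lemma 16.** *In either family, let $\delta=\|\Theta\|_F$ be sufficiently small.*

*(i) Every rule satisfies $\mathbb E_\Theta Y\ge P-c_1h\delta$.*

*(ii) Some rule satisfies $\mathbb E_\Theta Y\le P-c_2h\delta$ and $\mathbb E_\Theta X\lesssim1$. In the first family, it has $u$ constant and $v$ linear in $q$.*

These bounds for one round carry over to the infinite horizon.

**Lemma 17.** *In either family, let $\delta=\|\Theta\|_F$, with $h\delta$ sufficiently small.*

*(i) Every $\pi\in\Pi_{\rm all}$ satisfies $J_\pi(\Sigma^\Theta)\ge P/(1+c_1h\delta)$.*

*(ii) Some controller has cost at most $P/(1+c_3h\delta)$. In the first family, it is a static gain.*

*(iii) $H(\Sigma^\Theta)\lesssim h$.*

*Proof.* (i) Assume the cost is finite. Round $j$ starts at time $4j$. Let $s_j$ be the value of $s$ at that time and let $X_j\ge s_j^2$ be the cost of the round.

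Condition on all noise components except the seven that drive this round. Those seven are independent of the others, because each coupled pair enters a single block. After conditioning, $s_j$ is fixed. The outputs of the other blocks during the round are determined by the conditioning and by earlier outputs of the round. If $s_j\ne0$, the controller thus acts as a rule scaled by $s_j$. Lemma 16(i) gives

$$\mathbb EX_j+P\,\mathbb Es_{j+1}^2\ge(P-c_1h\delta)\,\mathbb Es_j^2\ge P\,\mathbb Es_j^2-c_1h\delta\,\mathbb EX_j.$$

Sum over $j$, and use $s_0=1$ and $\mathbb Es_j^2\to0$.

(ii) Use the rule of Lemma 16(ii), scaled by $s_j$, in every round, and set all other inputs to zero. In the first family this is a static gain from $(s'',q)$ to $(u,v)$. Put $\bar X=\mathbb E_\Theta X$ and $\mu=(h/P)\,\mathbb E_\Theta(p+v)^2$. Then $P(1-\mu)\ge\bar X+c_2h\delta$. The total cost is $\bar X/(1-\mu)\le P/(1+c_2h\delta/\bar X)$, and $\bar X\lesssim1$.

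(iii) First take $\Theta=0$ and an arbitrary initial state. Its four blocks start four signals, which occupy different blocks at every time. Leave each signal uncontrolled until it reaches block 0. This takes at most three steps, each of which multiplies its second moment by $O(1)$. From then on use the linear rule of Lemma 16(ii) for $\Theta=0$, which costs at most $Ps^2$.

This controller is linear and costs $O(h)\|x_0\|^2$, so $H(I)\lesssim h$. Theorem 3(iii) for $\Pi_{\rm lin}$ extends the bound to $\Sigma^\Theta$. ∎

*Proof of Theorem 5.* Take $h$ to be a small constant multiple of $\bar H$, and put $\delta=4\epsilon/(c_3h)$. Use the family that belongs to $\Pi$. Let $m'\in\{n,n^2\}$ be the number of entries of $\Theta$, so that $m'\gtrsim m$. Let $\mathcal T$ be the set of matrices $\Theta$ with all entries equal to $\pm\delta/\sqrt{m'}$. By Lemma 17, every $\Theta\in\mathcal T$ has $H(\Sigma^\Theta)\le\bar H$, and the benchmark cost is at most $P/(1+4\epsilon)$.

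We first show that one controller can serve only a small part of $\mathcal T$. Fix $\pi\in\Pi_{\rm all}$. Let $\mathcal T_\pi$ contain those $\Theta\in\mathcal T$ at which $\pi$ is within a factor $1+\epsilon$ of the benchmark, and let $\bar\Theta$ be a convex combination of elements of $\mathcal T_\pi$.

The inverse covariance is affine in $\Theta$. Lemma 15 for the class $\Pi_{\rm all}$ therefore applies with centre $\Sigma^{\bar\Theta}$ and perturbations of Frobenius norm $O(\delta)$. Combined with Lemma 17(i) and (iii), it gives

$$\frac P{1+c_1h\|\bar\Theta\|_F}\le\big(1+O(h\delta^2)\big)\frac{(1+\epsilon)P}{1+4\epsilon}.$$

Since $h\delta^2\lesssim\epsilon^2$, for small $\epsilon$ this forces $c_1h\|\bar\Theta\|_F\ge\epsilon$. Equivalently, $\|\bar\Theta\|_F\ge c_4\delta$.

The convex hull of $\mathcal T_\pi$ thus lies in a half-space $\langle\Theta,U\rangle\ge c_4\delta$ with $\|U\|_F=1$. By symmetry and Hoeffding's inequality,

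$$|\mathcal T_\pi|/|\mathcal T|\le\min\{1/2,\ e^{-c_4^2m'/2}\}. \tag{9}$$

Now draw $\Theta$ uniformly from $\mathcal T$. Under $\mathbb P$, let the samples have covariance $\Sigma^\Theta$. Under $\mathbb Q$, let them have covariance $I$ and be independent of $\Theta$. Let $S$ be the event that the returned controller $\pi$ has $\Theta\in\mathcal T_\pi$. Then $\mathbb P(S)\ge1-\beta$, while $\mathbb Q(S)$ is bounded by (9). The data processing inequality gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac14c_4^2m'-\log2,\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)\ge\tfrac12\log(1/\beta)-\log2.$$

For one sample and fixed $\Theta$ with singular values $\sigma_i$, the two divergences sum to $\sum_i\sigma_i^2/(1-\sigma_i^2)\le2\delta^2$. Since $\beta\le1/64$, we obtain

$$2N\delta^2\ge\tfrac14c_4^2m'+\tfrac16\log(1/\beta).$$

Substituting $\delta\lesssim\epsilon/\bar H$ completes the proof. ∎

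## VIII. COMPUTATIONAL COMPLEXITY

In (8), one input shapes a noise covariance and a second acts on the resulting measurements. The same mechanism encodes any bilinear least squares problem. Related biquadratic problems are known to be hard [17]; we give a direct reduction.

*Proof of Theorem 8.* We reduce from one-in-three satisfiability without negations, which is NP-complete [18, problem LO4]. An instance asks for $b\in\{\pm1\}^n$ with $b_i+b_j+b_l+1=0$ for each of a given list of triples.

List the following functions of $(b,t)\in\mathbb R^n\times\mathbb R^n$ as $f_1,\dots,f_{n_w}$:

$$b_i-t_i\ \text{ and }\ b_it_i-1\ \text{ for each }i,\qquad b_i+b_j+b_l+1\ \text{ for each triple}.$$

A solution $b$ makes all of them vanish at $t=b$. Conversely, suppose all have modulus below $1/4$. Then $|b_i^2-1|<(1+|b_i|)/4$, so $\big||b_i|-1\big|<1/4$. The signs of the $b_i$ then satisfy each triple equation with an integer error of modulus below 1, and hence exactly. For an unsatisfiable instance we therefore have $\sum_jf_j^2\ge1/16$ everywhere.

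Write $8f_j(b,t)=(1,b)^\top M_j(1,t)$. Consider the system with state $(s,z^{(0)},\dots,z^{(n)})$, input $(u,v)$ and dynamics

$$z_+=\sum_jw^{(j)}M_j^\top(s,u),\qquad s_+=z^{(0)}+v.$$

Every state except $z^{(0)}$ is measured.

If $b$ is a solution, take $u=sb$ and $v=\sum_{i\ge1}b_iz^{(i)}$. Then $s_{k+2}=8s_k\sum_jw_k^{(j)}f_j(b,b)=0$ for all $k$, and so $x_3=0$.

Suppose there is no solution, and take any controller. Given $w_0,\dots,w_{k-1}$, the values $s_k$, $u_k$ and $s_{k+1}$ are fixed and $z_{k+1}$ is a centred Gaussian vector. The input $v_{k+1}$ is a function of its measured coordinates. For Gaussian vectors the best mean square predictor is linear, so on $\{s_k\ne0\}$,

$$\mathbb E[s_{k+2}^2\mid w_0,\dots,w_{k-1}]\ge64s_k^2\,\min_t\sum_jf_j(u_k/s_k,t)^2\ge4s_k^2.$$

Since $s_0=1$, case (b) follows. ∎

## IX. CONCLUSIONS AND FUTURE WORKS

We answered the question of [1] on partially observed systems with multiplicative noise. The empirical approach remains minimax optimal, up to a logarithmic factor in the nonlinear case, but the optimal rate falls from $1/N$ to $1/\sqrt N$. The number of samples grows linearly with $n_w$ against linear controllers and quadratically against all controllers.

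The slow rate comes from points where the optimal cost is not differentiable, such as ties between different designs. For most covariances the rate $1/N$ persists, with a constant that is polynomial in $H$ and $n_w$.

Three questions remain open. The first is whether the factor $\log^2\bar H$ in Corollary 6 can be removed. The second is the nonlinear problem for non-Gaussian noise, where the covariance no longer determines the cost. The third is the sample complexity when only inputs and outputs are recorded, in place of samples of $w$.

## APPENDIX

### A. Proof of Lemma 16

We solve the round for $\Theta=0$, expand the likelihood ratio, and then prove the two bounds.

*a) The case $\Theta=0$.* The symmetry $(g,\zeta)\mapsto(-g,-\zeta)$ gives $\mathbb E_0[g\mid r,\tilde r]=0$. Condition on $(r,\tilde r)$ and put $t=1+\|u\|^2$. The conditional means of $p^2$ and $\|q\|^2$ are $2t+\mathbb E_0[g^2\mid r,\tilde r]$ and $1+(t-1)/n$.

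The vector $\sqrt n\,q$ is conditionally Gaussian with covariance $I+uu^\top$, and its covariance with $\xi+u^\top\eta$ is $2u$. The term $\chi$ has mean zero given all observations. Hence

$$\hat p:=\mathbb E_0[p\mid r,\tilde r,q]=\frac{2\sqrt n}{t}\,u^\top q,\qquad \mathbb E_0[\hat p^2\mid r,\tilde r]=4\Big(1-\frac1t\Big).$$

The best choice of $v$ is $-\frac h{1+h}\hat p$. Compared with $v=0$, it lowers the conditional mean of $Y$ by $\frac{h^2}{1+h}\hat p^2$. Collecting terms gives $\mathbb E_0Y=\mathbb E_0\varphi(t)$.

Every rule therefore has $\mathbb E_0Y\ge P$. Equality holds for each rule with

$$\|u\|=\nu,\qquad v=-\frac{2h\sqrt n}{(1+h)\,t_\star}\,u^\top q, \tag{10}$$

however the direction of $u$ depends on $(r,\tilde r)$. Taking $u=\nu e_1$ proves the lemma for $\delta=0$.

*b) The likelihood ratio.* Let $T=\tilde\xi\,\Theta\tilde\eta$ in the first family and $T=\zeta^\top\Theta\tilde\zeta$ in the second. The density of the noise of one round, relative to the case $\Theta=0$, is

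$$L=\det(I-\Theta\Theta^\top)^{1/2}e^T.$$

For $|\lambda|\delta<1$, the singular value decomposition of $\Theta$ gives

$$\mathbb E_0e^{\lambda T}=\det(I-\lambda^2\Theta\Theta^\top)^{-1/2}\le(1-\lambda^2\delta^2)^{-1/2}.$$

In particular $\mathbb E_0e^{|T|/(2\delta)}\le3$. Using also $|e^T-1-T|\le T^2e^{|T|}$, we obtain

$$\mathbb E_0(L-1-T)^2\lesssim\delta^4,\qquad \mathbb E_\Theta(L^{-1}-1)^2=\det(I-\Theta\Theta^\top)^{-1}-1\le2\delta^2. \tag{11}$$

*c) Proof of (i).* Work under $\Theta$ and put $\Gamma=\mathbb E_\Theta[g^2\mid r,\tilde r]$. The pair $(\tilde\xi,\tilde\eta)$ is independent of the other noise of the round and has covariance at least $I/2$. Hence

$$\mathbb E_\Theta[h(p+v)^2\mid r,\tilde r]\ge h\,\mathbb E_\Theta[\chi^2\mid r,\tilde r]\ge\frac h2\Big(\frac{\|u\|^2}2-\Gamma\Big).$$

For $u=0$ and $v=0$, the terms of $Y$ that depend on the rule have conditional mean $O(h)(1+\Gamma)$. Switching to these inputs wherever $\|u\|^2$ exceeds a large constant times $1+\Gamma$ can only lower $\mathbb E_\Theta Y$. We may thus assume $\|u\|^2\lesssim1+\Gamma$. We may then also assume the optimal choice $v=-\frac h{1+h}\mathbb E_\Theta[p\mid r,\tilde r,q]$.

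By Jensen's inequality and Gaussian moment bounds, the variables $g,r,\tilde r,u,p,q,v$ now all have $L^4$ norm $O(1)$. So $\mathbb E_\Theta Y^2\lesssim h^2$. Step a), the Cauchy–Schwarz inequality and (11) give

$$P\le\mathbb E_0Y=\mathbb E_\Theta Y+\mathbb E_\Theta[Y(L^{-1}-1)]\le\mathbb E_\Theta Y+O(h\delta).$$

*d) Proof of (ii).* Every rule of the form (10) has $\mathbb E_\Theta X\lesssim1$ and $\mathbb E_0Y^2\lesssim h^2$. By (11),

$$\mathbb E_\Theta Y\le P+\mathbb E_0[YT]+O(h\delta^2). \tag{12}$$

It remains to choose the direction of $u$.

In the first family, take $u=-\nu\Theta^\top/\delta$. As a polynomial in $(\tilde\xi,\tilde\eta)$, the variable $Y$ equals $(1+h)\chi^2$ plus terms of degree at most one, and those terms are orthogonal to $T$. Thus

$$\mathbb E_0[YT]=2(1+h)\,\mathbb E_0[\Theta(u+ge_1)]=-2(1+h)\nu\delta.$$

In the second family, take

$$u=-\nu\operatorname{sign}(r^\top\Theta\tilde r)\,e_1=-\nu\operatorname{sign}(gT)\,e_1.$$

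Then $\mathbb E_0[Y\mid g,\zeta,\tilde\zeta]$ equals $2(1+h)g\,u^\top e_1$ plus a function of $g^2$, $\|\zeta\|$ and $\|\tilde\zeta\|$. Since $T$ is odd in $\zeta$,

$$\mathbb E_0[YT]=-2(1+h)\nu\,\mathbb E|g|\;\mathbb E_0|T|.$$

Here $\mathbb E_0T^2=\delta^2$ and $\mathbb E_0T^4\le9\delta^4$, so Hölder's inequality gives $\mathbb E_0|T|\ge\delta/3$.

In both families $-\mathbb E_0[YT]\gtrsim h\delta$. For sufficiently small $\delta$, (12) gives (ii). ∎
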